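\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\ip[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Greedy Sparse Optimization Beyond the Atomic Condition Number:\\ Sign Vectors, Orthogonal Matrices, Permutations and Matroids}
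\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study greedy maximization of a strongly concave, smooth function with condition number $\kappa$ over linear combinations of $r$ atoms. For sign vectors in $\R^n$, and for $n\times n$ orthogonal and permutation matrices, guarantees based on the atomic condition number or the atomic norm call for order $n$ steps even when $r=2$. We obtain much stronger guarantees from normalized \emph{differences} of atoms. In every dimension, forward greedy selection attains a $1-\varepsilon$ fraction of the optimal $r$-sparse gain in $O(\kappa r\log r/\varepsilon)$ steps on sign vectors and $O(\kappa r^2\log r/\varepsilon)$ steps on permutation matrices. On orthogonal matrices it takes $O(\kappa\log n\log(1/\varepsilon))$ steps, and $O(\kappa\log(1/\varepsilon))$ steps when started from at most eight fixed atoms. The same bounds are achieved with $O(\log n)$ calls to a linear oracle per step. A variant that adds two atoms per step is dimension-free on the bases of every matroid, with a bound exponential in $r\log r$.

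We also prove matching lower bounds. For fixed $\kappa>1$ and an empty start, the worst-case number of steps needed to attain half of the optimum is $\Theta(\min\{r\log r,\log n\})$ on sign vectors and $\Theta(\log n)$ on orthogonal matrices. For least squares on any compact atomic set padded with orthonormal atoms, our ``secant condition number'' determines the worst-case number of steps from a given first atom, up to absolute constants.
\end{abstract}

\section{Background and Definitions}

Many estimation and compression problems ask for a solution built from a few simple pieces, such as coordinates, rank-one matrices, binary codes or permutations. Atomic sets \cite{CRPW12} describe all of these at once. Let $\mathcal H$ be a finite-dimensional real inner product space. In this paper an atomic set is a compact set $\A\subset\mathcal H$ of unit vectors with $\A=-\A$. When we name a family of vectors or matrices as an atomic set, we normalize its members and add their negatives. Matrices carry the Frobenius norm. Write $\Sigma_r$ for the set of linear combinations of at most $r$ atoms. The problem is
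\[
(P)\qquad \OPT_r=\sup_{x\in\Sigma_r} f(x)-f(0).
\]
The coefficients are unrestricted, so the atoms of a good solution may cancel almost completely.

\begin{definition}[Restricted Strong Concavity and Smoothness]\label{def:rsc}
A differentiable function $f$ is $\mu$-strongly concave and $L$-smooth on $\Omega\subseteq\mathcal H$, where $0<\mu\le L$, if for all $x,y\in\Omega$,
\[
-\frac L2\norm{y-x}^2\le f(y)-f(x)-\ip{\nabla f(x),y-x}\le-\frac\mu2\norm{y-x}^2 .
\]
We call $\kappa=L/\mu$ the condition number.
\end{definition}

Our upper bounds assume this on $\Omega=\Sigma_s$, where $s$ is at least $r$ and at least the number of atoms the algorithm may use. Our lower bounds use objectives that satisfy it on all of $\mathcal H$.

For a finite set $U$ of atoms, let $x_U$ maximize $f$ on $\Span U$, and put $F(U)=f(x_U)-f(0)$. A greedy algorithm enlarges an active set $U$ and recomputes $x_U$. We keep the names of the two selection rules in Zhang \cite{Z19}. \texttt{PureGreedy}, or forward selection, adds an atom that increases $F$ by at least $\beta$ times the largest possible amount, where $0<\beta\le1$. \texttt{OMPSel} adds the atom most correlated with $\nabla f(x_U)$, which takes only a linear maximization over $\A$.

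For coordinates and rank-one matrices, $O(\kappa r)$ greedy steps give a constant fraction of $\OPT_r$ \cite{DK11,EKDN18,KEDGN17}. Zhang \cite{Z19} asked for guarantees of this kind on general atomic sets. The bounds stated there have a rate proportional to $\theta_{2r}^2$, where
\[
\theta_r=\inf_{x\in\Sigma_r,\ \norm x=1}\ \max_{a\in\A}\ip{x,a}
\]
is the sparse atomic condition number. For sign vectors and orthogonal matrices, $\theta_r=n^{-1/2}$ whenever $r\ge2$. The bounds then call for order $\kappa n$ steps, and Zhang notes with surprise how much faster the greedy algorithm is in experiments on these two sets.

Other analyses meet the same obstacle. The linear rates of Locatello et al.\ \cite{LKTJ17} depend on the smallest width of the convex hull of the atoms. The sublinear rates in \cite{DT96,BCDD08,SSZ10} depend on the squared atomic norm of the competitor. That quantity equals $n$ for the vector $e_1$, which is a combination of two sign vectors. In binary quantization, Guo et al.\ \cite{GYZC17} bound the squared error after $t$ steps by $(1-1/n)^t$ times its initial value, with a refinement that depends on the run.

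Our first aim is to remove this obstacle. Once an atom $a'$ is active, adding $a$ makes the direction $a-a'$ available. These secants can be far better spread than the atoms. In Section~\ref{sec:upper} we use them to prove guarantees that are free of the dimension, or logarithmic in it, for the two sets above, for permutation matrices and for matroid bases. We also show how to find a good secant efficiently. Our second aim is to show that secants measure the true behavior of the algorithm. Section~\ref{sec:lower} gives a converse for every atomic set after padding, and determines the worst-case number of steps on sign vectors and orthogonal matrices for fixed $\kappa>1$.

Several ingredients come from earlier work. It is well known that forward selection acts on atoms that have been projected away from the active span and renormalized; see Soussen et al.\ \cite{SGIH13}. The recurrence behind our sublinear rate is the classical one \cite{DT96,SSZ10}. Our shifted oracle is the nearest extreme point oracle of Garber and Wolf \cite{GW21}, centered at an atom. They use it, with a logarithmic search over its parameter, for optimization over a convex hull, and their dimension-free rates need an optimal face or set of vertices that is small. The count of scales in Lemma~\ref{lem:scales} is due to Goemans and is reported by Radzik \cite{R98}.

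\section{Secants and Greedy Improvements}\label{sec:upper}

Fix a finite nonempty set $U_0\subseteq\A$ of \emph{anchors}, which will be the initial active set. For an algorithm started from the empty set, we take $U_0$ to consist of its first atom. Fix also a family $\Sec$ of pairs of distinct atoms, and put
\[
\rho(g)=\sup_{(a,a')\in\Sec}\frac{\abs{\ip{g,a-a'}}}{\norm{a-a'}} .
\]

\begin{definition}[Secant Condition Numbers]
The secant condition number $\Psi$ and the sparse secant condition number $\Psi_r$ are the least constants such that, for all $g\perp U_0$ and all $x\in\Sigma_r$,
\[
\norm g\le\Psi\,\rho(g),\qquad \ip{g,x}\le\Psi_r\,\rho(g)\norm x .
\]
They are infinite if no such constants exist.
\end{definition}

Smaller values are better, and $\Psi_r\le\Psi$. The vector $g$ stands for a gradient, so it is not assumed to be sparse. Except for matroids, we use the anchored families
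\[
\Sec_\delta=\{(a,a') : a\in\A,\ a'\in U_0,\ a\ne a',\ \norm{a-a'}\ge\delta\},\qquad 0\le\delta\le1 .
\]

Table~\ref{tab} lists our bounds, which are proved in Appendix~\ref{app}. The first four rows hold for $\Sec_\delta$ with $\delta=n^{-1/2}$, and hence for $\Sec_0$. In each of them $\theta_r^{-2}\ge n$ for $r\ge2$. The fifth row uses $\Sec_0$, and the last uses all pairs of distinct bases.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Atomic set} & \textbf{Anchors} & $\Psi^2$ \textbf{at most} & $\Psi_r^2$ \textbf{at most}\\ \hline
Sign vectors $\{\pm1\}^n$ & any one atom & $2+2\ln n$ & $32\,r\log_2(4r)$\\ \hline
$n\times n$ permutation matrices & any one atom & & $O(r^2\log(2r))$\\ \hline
$n\times n$ orthogonal matrices & any one atom & $4+2\ln n$ & $\Psi^2$\\ \hline
$n\times n$ orthogonal matrices & $\le8$ explicit atoms & $8$ & $\Psi^2$\\ \hline
Irreducible orbit of dim.\ $d\ge1$ in $\R^N$ & some $O(\frac Nd\log N)$ atoms & $2N/d$ & $\Psi^2$\\ \hline
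Bases of any matroid (pairs) & any one atom & & $2r\,(r!)^2$\\ \hline
\end{tabular}
\caption{Secant Condition Numbers}\label{tab}
\end{table}

\subsection{Secants and Greedy Optimization}

Let $U_0\subseteq U_1\subseteq\cdots$ be the active sets, and write $x_t=x_{U_t}$ and $g_t=\nabla f(x_t)$. Optimality of $x_t$ gives $g_t\perp U_t$. For distinct atoms $a,a'$, smoothness along the line $x_t+\R(a-a')$ gives
\begin{equation}\label{eq:gain}
F(U_t\cup\{a,a'\})-F(U_t)\ge\frac{\ip{g_t,a-a'}^2}{2L\norm{a-a'}^2}.
\end{equation}
Call step $t$ \emph{$\beta$-good} if
\[
F(U_{t+1})-F(U_t)\ge\frac{\beta\,\rho(g_t)^2}{2L}.
\]
When $a'$ is an anchor, only one atom is added in \eqref{eq:gain}. So every step of \texttt{PureGreedy} is $\beta$-good for $\Sec_\delta$, with no change to the algorithm.

\begin{theorem}\label{thm:upper}
If the first $t$ steps are $\beta$-good, then
\begin{align}
F(U_t)&\ge\left(1-\frac{1}{1+\beta t/(4\kappa\Psi_r^2)}\right)\OPT_r,\label{eq:sub}\\
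F(U_t)&\ge\left(1-\exp\left(-\frac{\beta t}{\kappa\Psi^2}\right)\right)\OPT_r.\label{eq:lin}
\end{align}
\end{theorem}

\textit{Proof of Theorem \ref{thm:upper}:} Fix any set $U^*$ of at most $r$ atoms. Put $x^*=x_{U^*}$, $F^*=F(U^*)$ and $\Delta_j=F^*-F(U_j)$. The $\Delta_j$ are nonincreasing and $\Delta_0\le F^*$. We may assume $\Delta_t>0$.

Since $\nabla f(x^*)\perp x^*$, strong concavity between $x^*$ and $0$ gives $\norm{x^*}^2\le2F^*/\mu$. Since $g_j\perp x_j$,
\[
\Delta_j\le\ip{g_j,x^*-x_j}=\ip{g_j,x^*}\le\Psi_r\,\rho(g_j)\sqrt{2F^*/\mu}.
\]
A good step therefore gives $\Delta_{j+1}\le\Delta_j-c\Delta_j^2/F^*$, where $c=\beta/(4\kappa\Psi_r^2)$. Hence $1/\Delta_{j+1}\ge1/\Delta_j+c/F^*$, and $\Delta_t\le F^*/(1+ct)$.

Strong concavity also gives
\[
\Delta_j\le\ip{g_j,x^*-x_j}-\frac\mu2\norm{x^*-x_j}^2\le\frac{\norm{g_j}^2}{2\mu}\le\frac{\Psi^2\rho(g_j)^2}{2\mu}.
\]
So $\Delta_{j+1}\le(1-\beta/(\kappa\Psi^2))\Delta_j$. Both claims follow by taking the supremum over $U^*$. \done

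\subsection{Finding Secants with a Linear Oracle}

\texttt{PureGreedy} searches over all atoms, which is impractical for the sets in Table~\ref{tab}. However, unit vectors satisfy $\frac12\norm{a-a'}^2=1-\ip{a,a'}$. A penalty on the squared length of a secant is thus a linear function of $a$, and we can impose it by shifting the gradient.

\begin{algorithm}[h]
\caption{\texttt{SecantSel}$(\A,g,U_0,\delta)$, for $0<\delta\le1$}
\begin{algorithmic}[1]
\State $\omega\leftarrow\max_{a\in\A}\ip{g,a}$; \textbf{if} $\omega=0$, \Return any atom
\For{$a'\in U_0$, $\sigma\in\{\pm1\}$ and $j=-2,\dots,\lceil2\log_2(1/\delta)\rceil$}
\State $a\leftarrow\argmax_{v\in\A}\ip{\sigma g+2^j\omega a',\,v}$; record $(a,a')$ if $a\neq a'$
\EndFor
\State \Return the atom $a$ of a recorded pair that maximizes $\abs{\ip{g,a}}/\norm{a-a'}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
A step that adds the atom \texttt{SecantSel}$(\A,g_t,U_0,\delta)$ is $\frac89$-good for $\Sec_\delta$.
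\end{lemma}

\textit{Proof:} Write $g=g_t$ and $\rho=\rho(g)$. If $\omega=0$, then $\rho=0$ and there is nothing to prove. Otherwise let $(a^*,a')\in\Sec_\delta$ attain $\rho$, let $\ell^*=\norm{a^*-a'}$, and let $\sigma$ be the sign of $\ip{g,a^*}$.

For every atom $v$, one of $\pm v$ is at distance between $\sqrt2$ and $2$ from $a'$. Hence $\omega/2\le\rho\le\omega/\delta$, and $\rho/\ell^*\in[\omega/4,\omega/\delta^2]$. Some $\lambda=2^j\omega$ in the loop therefore equals $\tau\rho/\ell^*$ with $\tau\in[2/3,4/3]$.

The atom $a$ found for $(a',\sigma,\lambda)$ maximizes $\sigma\ip{g,a}-\frac\lambda2\norm{a-a'}^2$. Comparison with $a^*$ shows that the maximum $h$ satisfies
\[
2\lambda h\ge\tau(2-\tau)\rho^2\ge\tfrac89\rho^2 .
\]
In particular $h>0$, so $\ell=\norm{a-a'}>0$. Finally $\sigma\ip{g,a}=h+\lambda\ell^2/2\ge\ell\sqrt{2\lambda h}$, and \eqref{eq:gain} applies. \done

For sign vectors, orthogonal matrices and permutation matrices, line 3 is an entrywise sign, a polar decomposition and a pair of assignment problems, respectively.

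\subsection{Guarantees for Particular Atomic Sets}

Theorem~\ref{thm:upper}, Lemma~\ref{lem:oracle} and Table~\ref{tab} give the following. Throughout, $r,n\ge2$ and $0<\varepsilon\le\frac12$, and the implied constants are absolute.

\begin{corollary}[Signs, Permutations and Orthogonal Matrices]\label{cor:main}
Run \texttt{PureGreedy} with $\beta=1$ from the empty set, or \texttt{SecantSel} with $\delta=n^{-1/2}$ from any one atom. The gain $F$ is at least $(1-\varepsilon)\OPT_r$ after
\begin{enumerate}
\item $O\big(\kappa\min\{\varepsilon^{-1}r\log r,\ \log n\log(1/\varepsilon)\}\big)$ steps on sign vectors;
\item $O(\kappa\,\varepsilon^{-1}r^2\log r)$ steps on permutation matrices;
\item $O(\kappa\log n\log(1/\varepsilon))$ steps on orthogonal matrices.
\end{enumerate}
On orthogonal matrices, $\lceil9\kappa\ln(1/\varepsilon)\rceil$ steps of either rule suffice when it starts from the at most eight anchors of Appendix~\ref{app}. \texttt{SecantSel} makes $O(\log n)$ linear maximizations per step.
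\end{corollary}

For matroids we add both ends of a secant. The bases include, for example, the spanning trees of a graph and the $k$-subsets of a set.

\begin{corollary}[Matroid Bases]\label{cor:matroid}
Let $\A$ consist of the indicator vectors of the bases of a matroid on $n$ elements. There is a greedy rule that starts from any base, adds two bases per step, and attains $(1-\varepsilon)\OPT_r$ after $O(\kappa\,\varepsilon^{-1}r(r!)^2)$ steps. Each selection solves $O(\log n)$ weighted matroid intersection problems.
\end{corollary}

\textit{Proof:} Let $E$ be the ground set. Define two matroids on $E\times\{0,1,2\}$. In $M_1$, the elements $(e,0)$ and $(e,1)$ are parallel copies of $e$ in the given matroid, and each $(e,2)$ is a coloop. Define $M_2$ in the same way with $1$ and $2$ exchanged. A common independent set $I$ determines two independent sets
\[
B=\{e:(e,0)\in I\text{ or }(e,1)\in I\},\qquad B'=\{e:(e,0)\in I\text{ or }(e,2)\in I\}.
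\]
Give $(e,0),(e,1),(e,2)$ the weights $0$, $g_e-\lambda/2$ and $-g_e-\lambda/2$, and add a large multiple of $\abs B+\abs{B'}$, which is linear in $I$. For an optimal $I$, both $B$ and $B'$ are bases. Such an $I$ never contains both $(e,1)$ and $(e,2)$, because $(e,0)$ is better. So it maximizes
\[
\ip{g,\ones_B-\ones_{B'}}-\frac\lambda2\norm{\ones_B-\ones_{B'}}^2
\]
over pairs of bases. (Lendl, Peis and Timmermans \cite{LPT22} study this type of problem.)

Let $\omega=\max\ip{g,\ones_B-\ones_{B'}}$, which the matroid greedy algorithm computes. The best secant has length $\ell^*\in[1,\sqrt n]$, so $\rho/\ell^*\in[\omega/n,\omega]$. By the computation in Lemma~\ref{lem:oracle}, a dyadic search for $\lambda$ over this range gives an $\frac89$-good step. Now apply \eqref{eq:sub} and the last row of Table~\ref{tab}. \done

\section{Matching Lower Bounds}\label{sec:lower}

We first show that $\Psi_r$ is the right quantity for any guarantee that survives the addition of unrelated atoms. Fix one anchor $a_0$ and use the family $\Sec_0$. Let $\A^{(M)}$ be $\A$ together with $\pm e_1',\dots,\pm e_M'$, an orthonormal system in $M$ new dimensions. Let $T_r$ be the least $t$ with the following property. For every $M$ and every objective $f(x)=-\frac12\norm{x-b}^2$, any $t$ steps of \texttt{PureGreedy} on $\A^{(M)}$, with $\beta=1$ and started from $\{a_0\}$, attain $\frac12\OPT_r$.

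\begin{theorem}\label{thm:converse}
For every atomic set $\A$, anchor $a_0$ and $r\ge1$,
\[
\frac{\Psi_r^2+r}{10}\le T_r\le\left\lceil4\Psi_r^2+8r\right\rceil .
\]
\end{theorem}

\textit{Proof of Theorem \ref{thm:converse}:} On $\A^{(M)}$, the secants $e_i'-a_0$ show that $\abs{\ip{g,e_i'}}\le\sqrt2\rho(g)$ for $g\perp a_0$. Split an $r$-sparse vector into its old and new coordinates and apply Cauchy--Schwarz. This gives $\Psi_r(\A^{(M)})^2\le\Psi_r^2+2r$, and the upper bound follows from \eqref{eq:sub}.

For the lower bound, take $0<\psi<\Psi_r$. There are $g\perp a_0$ and a unit vector $x\in\Sigma_r$ with $\rho(g)\le1$ and $\ip{g,x}=\psi$. (If $\Psi_r=0$, take $g=0$ and $\psi=0$.) Let $b=g+2\sum_ie_i'$, with $M\ge\max\{r,t\}$. Suppose that only $a_0$ and new atoms are active. An unused new atom gains $2$. An atom $a\in\A\setminus\{\pm a_0\}$, with its sign chosen so that $\ip{a,a_0}\ge0$, gains
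\[
\frac{\ip{g,a}^2}{2(1-\ip{a,a_0}^2)}\le\frac{\ip{g,a}^2}{\norm{a-a_0}^2}\le1 .
\]
So the first $t$ steps select new atoms and gain $2t$ in total. On the other hand $\OPT_r\ge\max\{\psi^2/2,\,2r\}$. Hence $T_r\ge\max\{\Psi_r^2/8,\,r/2\}\ge(\Psi_r^2+r)/10$. \done

\begin{remark}\rm
The shift in \texttt{SecantSel} cannot be dropped in general. Take padded sign vectors, the anchor $\ones/\sqrt n$, and $b=e_1-\ones/n+3n^{-1/2}\sum_ie_i'$. No normalized sign vector has correlation above $2n^{-1/2}$ with $b$. So \texttt{OMPSel} selects new atoms and gains $9t/(2n)$ in $t\le M$ steps, while $\OPT_2\ge\frac12(1-1/n)^2$. It needs order $n$ steps, whereas $T_2=O(1)$.
\end{remark}

For sign vectors and orthogonal matrices no padding is needed. In particular, $O(r)$ steps do not suffice on sign vectors.

\begin{theorem}\label{thm:sharp}
For every $\kappa>1$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $r\ge2$. Put $D=\min\{r\log r,\log n\}$ for sign vectors and $D=\log n$ for orthogonal matrices. In each case there is a concave quadratic with condition number at most $\kappa$ on which every run of \texttt{PureGreedy}, with $\beta=1$ and started from the empty set, gains at most $(Ct/D)\,\OPT_r$ in $t$ steps.

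Thus, for fixed $\kappa>1$, the worst-case number of steps needed to attain $\frac12\OPT_r$ is $\Theta(D)$.
\end{theorem}

We will force the algorithm to fit one scale per step, while a sparse vector fits all scales at once. The sparse vector comes from the next lemma. Its Fourier construction is a version of the one used for threshold gates with large weights and for ill-conditioned sign matrices \cite{H94,AV97}.

\begin{lemma}\label{lem:fourier}
Let $k\ge0$ be an integer and $W=2^{k2^{k-1}}$. For every $y\in\R^n$ with entries in $\{0\}\cup[1,W]$, there is a combination $x$ of $2^{k+1}$ sign vectors with $y_j/8\le x_j\le2y_j$ for all $j$.
\end{lemma}

\textit{Proof:} List the subsets of $\{1,\dots,k\}$ as $\alpha_0=\emptyset,\alpha_1,\dots$ in order of nondecreasing size. Put $w_i=2^{\abs{\alpha_0}+\dots+\abs{\alpha_i}}$, so that the last weight is $W$. Let $\chi_\alpha(\xi)=\prod_{l\in\alpha}\xi_l$. For $v:\{\pm1\}^k\to\{0,\pm1\}$, let $\hat v(\alpha)$ be the average of $v\chi_\alpha$, and put
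\[
\ell(v)=\sum_iw_i\,\hat v(\alpha_i).
\]

We find, for each $j$, a function $v_j$ with $y_j/8\le\ell(v_j)\le2y_j$. If $y_j=0$, take $v_j=0$. Otherwise let $i$ be the largest index with $w_i\le y_j$. If $y_j<8w_i$, take $v_j=\chi_{\alpha_i}$.

In the remaining case $\alpha=\alpha_{i+1}$ exists, and $z=\lfloor y_j/w_i\rfloor<2^{\abs\alpha}$. Fixing the coordinates in $\alpha$ divides the cube into $2^{\abs\alpha}$ subcubes. Let $v_j$ equal $\chi_\alpha$ on $z$ of them and $0$ on the rest. The coefficient at $\alpha$ contributes $zw_i$ to $\ell(v_j)$. All other nonzero coefficients belong to proper subsets of $\alpha$, and together they contribute at most $w_0+\dots+w_i\le2w_i$ in absolute value. Thus $\abs{\ell(v_j)-y_j}\le3w_i\le3y_j/8$.

Since $\ell$ is linear, $x=(\ell(v_j))_j$ is a combination of the $2^k$ vectors $(v_j(\xi))_j\in\{0,\pm1\}^n$. Each of these is the average of two sign vectors. \done

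\textit{Proof of Theorem \ref{thm:sharp}:} We identify vectors with diagonal matrices and leave the atoms unnormalized, since \texttt{PureGreedy} depends only on spans. We analyze the run on orthogonal matrices. Every selected atom will be diagonal, so restricting $f$ to the diagonal gives the same run on sign vectors.

\emph{The objective.} Choose $0<\eta\le\frac1{20}$ with $(1+2\eta)^2\le\kappa$, and put $\gamma=(1+2\eta)^{-2}\ge\frac34$. Choose an even integer $\Lambda\ge100$ with $2\sqrt2/(\Lambda-1)<\eta$. Let $m\ge1$ satisfy $\Lambda^{2m+2}\le n$. Split the indices into blocks $I_1,\dots,I_{m+1}$, of sizes $n_j=\Lambda^{2j}$ for $j\le m$, with the rest in the last block. Put $N_j=n_j+\dots+n_{m+1}\ge n/2$. The vectors
\[
u_0=\frac{\ones}{\sqrt n},\qquad u_j=\frac1{\nu_j}\Big(\ones_{I_j}-\frac{n_j}{N_j}\ones_{I_j\cup\dots\cup I_{m+1}}\Big),\quad \nu_j^2=n_j\Big(1-\frac{n_j}{N_j}\Big)\quad(1\le j\le m)
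\]
form an orthonormal basis of the block-constant vectors, and $\Lambda^j/\sqrt2\le\nu_j\le\Lambda^j$. Set $u_{m+1}=0$ and
\[
g_t=(1+\eta)u_t+\sum_{j>t}u_j\quad(1\le t\le m+1),\qquad g_0=u_0+g_1,
\]
\[
d_t=g_t-g_{t+1}=(1+\eta)u_t-\eta u_{t+1}\quad(1\le t\le m).
\]
Let $H$ act as $\gamma\sum_{t=1}^md_td_t^\top$ on $\Span(u_1,\dots,u_m)$ and as the identity on its orthogonal complement. The matrix with columns $d_t$ has singular values in $[1,1+2\eta]$, so $\gamma I\preceq H\preceq I$. Our objective is
\[
f(X)=\ip{g_0,X}-\tfrac12\ip{X,HX}.
\]

Put $V_t=\Span(u_0,\dots,u_{t-1})$. We have $\ip{d_j,H^{-1}d_l}=0$ for $j>l$, so $H^{-1}d_l\in\Span(u_1,\dots,u_l)$. Hence $H^{-1}(g_0-g_t)\in V_t$. As $g_t\perp V_t$, this point maximizes $f$ on $V_t$, and the gradient there is $g_t$.

At any index, the negative entries of the $u_j$ contribute at most $\sum_{j\le m}3\Lambda^j/n\le1/(2\sqrt n)$ to $g_0$ in absolute value. Therefore
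\begin{equation}\label{eq:pos}
g_0\ge\frac1{2\sqrt n}\ \text{ at every index},\qquad g_0\ge\frac{\nu_j}{n_j}\ge\frac{\Lambda^{-j}}{\sqrt2}\ \text{ on }I_j\quad(j\le m).
\end{equation}

\emph{The first step.} For an orthogonal matrix $Q$, put $X=(I-Q)/2$. Its diagonal entries lie in $[0,1]$, and $s=\tr X$ equals $\norm X^2$. Replacing $Q$ by $-Q$, assume $s\le n/2$. The entries of $g_0$ sum to $\sqrt n$, so \eqref{eq:pos} gives $\abs{\ip{g_0,Q}}\le\sqrt n\,(1-s/n)$. Also $\ip{Q,HQ}\ge n-4(1-\gamma)s\ge n-s$. The gain from $Q$ is thus at most $\frac12(1-s/n)$, and it equals $\frac12$ for $Q=I$. After one step the active span is $V_1$.

\emph{The later steps.} Suppose that the active span is $V_t$, where $1\le t\le m$. Adding $Q$ is the same as adding $X$. Let $p_j\in[0,1]$ be the average diagonal entry of $X$ on $I_j$. Then
\begin{equation}\label{eq:coef}
\ip{u_j,X}=\nu_j(p_j-\bar p_j)\qquad(1\le j\le m),
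\end{equation}
where $\bar p_j$ is the average diagonal entry on all later blocks. If $X\notin V_t$, its gain is $\ip{g_t,X}^2/(2E(p))$, where
\[
E(p)=\min_{v\in V_t}\ip{X-v,H(X-v)}=\sum_{j=1}^{m+1}n_jp_j(1-p_j)+\gamma\sum_{l=t}^m\ip{d_l,X}^2 .
\]
The first sum is the squared distance from $X$ to the block-constant vectors, by $\norm X^2=\tr X$. The choice of $v$ removes the $u_0$ component and the terms with $l<t$.

The function $E$ is strictly concave in each $p_j$, because $\gamma\sum_l\ip{d_l,\ones_{I_j}}^2\le n_j-\ip{u_0,\ones_{I_j}}^2<n_j$. It follows that
\[
\varphi(p)=\sqrt\gamma\,\abs{\ip{g_t,X}}-\sqrt{E(p)},
\]
regarded through \eqref{eq:coef} as a function on $[0,1]^{m+1}$, is strictly convex in each coordinate.

Consider a vertex $p$. Since $\varphi$ is unchanged by $p\mapsto\ones-p$, assume $p_{m+1}=0$. If $p_j=0$ for all $j\ge t$, then $X\in V_t$ and $\varphi(p)=0$. Otherwise let $l\ge t$ be the last index with $p_l=1$.
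\begin{itemize}
\item If $l=t$, then $\ip{g_t,X}=(1+\eta)\nu_t$ and $E(p)=\gamma(1+\eta)^2\nu_t^2$. So $\varphi(p)=0$.
\item If $l>t$, then $E(p)\ge\gamma\ip{d_l,X}^2=\gamma(1+\eta)^2\nu_l^2$, while \eqref{eq:coef} gives
\[
\abs{\ip{g_t,X}}\le\nu_l+2\sum_{j<l}\nu_j\le\Big(1+\frac{2\sqrt2}{\Lambda-1}\Big)\nu_l<(1+\eta)\nu_l .
\]
So $\varphi(p)<0$.
\end{itemize}
Thus $\varphi\le0$ at the vertices, and strict convexity gives $\varphi<0$ everywhere else. An orthogonal matrix whose $p$ is a vertex is a diagonal sign matrix. The largest gain is therefore $1/(2\gamma)\le1$, it is attained only in the case $l=t$, and the next active span is $V_{t+1}$. At $V_{m+1}$ the gradient vanishes. Hence $t$ steps gain at most $t$, for every $t$.

\emph{The competitor.} Let $y=\sum_{j\le m}\Lambda^{-j}\ones_{I_j}$, and suppose that $y/8\le x\le2y$ entrywise. By \eqref{eq:pos}, $\ip{g_0,x}\ge m/(8\sqrt2)$, and $\norm x^2\le4m$. So some multiple of $x$ has value at least $m/1024$.

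For orthogonal matrices take $x=y$. Let $R$ be a direct sum of plane rotations on the first $m$ blocks, with cosine $\Lambda^{-j}$ on $I_j$. Then $y$ is the average of $R\oplus I$ and $R^\top\oplus(-I)$, so $y\in\Sigma_2$. We can take $m$ of order $\log n$.

For sign vectors, apply Lemma~\ref{lem:fourier} to $\Lambda^my$, with $k=\lfloor\log_2r\rfloor-1$. This gives $x\in\Sigma_r$ whenever $\Lambda^{m-1}\le2^{k2^{k-1}}$. We can take $m$ of order $\min\{r\log r,\log n\}$.

The matching upper bounds are in Corollary~\ref{cor:main}. \done

\section{Discussion and Remarks}

It was suggested in \cite{Z19} that $\theta_r$ reflects how well greedy search finds sparse solutions. For forward selection it can be pessimistic by a factor of order $n$. Sign vectors have $\theta_2^{-2}=n$, yet for fixed $\kappa$ a bounded number of steps attains half of $\OPT_2$. Here $\theta_r$ is small because nearby atoms almost cancel, and those same cancellations give the algorithm new directions. Corollary~\ref{cor:main} proves, for \texttt{PureGreedy} and \texttt{SecantSel}, the kind of fast convergence seen in the experiments of \cite{Z19}. It makes no claim for the unshifted rule \texttt{OMPSel}.

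The starting set can matter. On orthogonal matrices the factor $\log n$ is necessary from an empty start, and it disappears with a few anchors that do not depend on the objective. Every real square matrix is a combination of four orthogonal matrices \cite{LP02}, so on that set our results concern the speed of the greedy method and not the existence of sparse solutions. On sign vectors, permutation matrices and matroid bases, sparsity is a real constraint.

Several questions remain. Our dimension-free bounds for these three sets grow like $1/\varepsilon$, and we do not know whether $\log(1/\varepsilon)$ is possible. We have not determined the true dependence on $r$ for permutation matrices. Theorem~\ref{thm:sharp} does not cover $\kappa=1$, and it does not address the dependence on $\kappa$. For general matroids, $\Psi_r$ can be exponential in $r$ (see the end of Appendix~\ref{app}), so a polynomial bound there would need another idea.

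\appendix

\section{Computing the Secant Condition Numbers in Table~\ref{tab}}\label{app}

Rescaling all atoms by the same factor does not change $\rho$, so we leave them unnormalized. In each case we fix a vector $g$, or a matrix $G$, orthogonal to the anchors, and write $\rho$ for its secant value.

A combination of $r$ sign vectors can have $2^r$ different entries, of arbitrarily different sizes. The following lemma of Goemans (see \cite{R98}) shows that they occupy few scales. We include its short proof. A \emph{scale} is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

\begin{lemma}\label{lem:scales}
For any $c\in\R^r$, the numbers $\abs{\ip{c,z}}$ with $z\in\{0,\pm1\}^r$ meet at most $m_r=4r\log_2(4r)$ scales.
\end{lemma}

\textit{Proof:} At least half of the occupied scales have indices of the same parity. Choose one value from each of these, and let $k$ be their number. Each chosen value is more than twice the next smaller one, so their $2^k$ subset sums are distinct. Each sum equals $\ip{c,z}$ for some $z\in\{-k,\dots,k\}^r$. Hence $2^{k/r}-2k-1\le0$. The left side is convex in $k$, zero at $k=0$, and positive at $k=2r\log_2(4r)$. So $k\le2r\log_2(4r)$. \done

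\subsubsection*{Binary Sign Vectors}

After changing the signs of coordinates, the anchor is $\ones$. Flipping a set $S$ of coordinates shows that
\begin{equation}\label{eq:sets}
\Big|\sum_{i\in S}g_i\Big|\le\rho\sqrt{\abs S}\qquad\text{for all }S.
\end{equation}
So the $k$th largest positive entry of $g$ is at most $\rho/\sqrt k$, and the same holds for $-g$. Summing squares gives $\norm g^2\le(2+2\ln n)\rho^2$.

Splitting $S$ by the sign of $g_i$, we also get $\sum_{i\in S}\abs{g_i}\le\rho\sqrt{2\abs S}$. Let $x\in\Sigma_r$, and let $S_j$ be the set of indices with $\abs{x_i}\in[2^j,2^{j+1})$. By Lemma~\ref{lem:scales}, at most $m_r$ of these sets are nonempty. Therefore
\[
\ip{g,x}\le\sum_j2^{j+1}\rho\sqrt{2\abs{S_j}}\le2\sqrt2\,\rho\sum_j\norm{x_{S_j}}\le\sqrt{8m_r}\,\rho\norm x .
\]
After normalization, all secants used here have length at least $2/\sqrt n$.

\subsubsection*{Permutation Matrices}

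We may take the anchor to be $I$. Then $\abs{\ip{G,P-I}}\le\rho\norm{P-I}$ for every permutation matrix $P$, and the normalized secants again have length at least $2/\sqrt n$. Let $\Pi=I-\ones\ones^\top/n$ and $G'=\Pi G\Pi$. We first prove an analogue of \eqref{eq:sets}: if $M$ is a partial permutation matrix with $k$ ones, then
\begin{equation}\label{eq:match}
\abs{\ip{G',M}}\le\rho\sqrt{128k}.
\end{equation}

For independent uniform permutation matrices $P,P'$, we have $\Pi M\Pi=\mathbb E\,(I-P)M(I-P')$. Each realization equals $Z_+-Z_-$, where
\[
Z_+=M+PMP',\qquad Z_-=PM+MP'.
\]
These two nonnegative integer matrices have the same row sums and the same column sums, all at most $2$. They are supported on $S\times S$ for a set $S$ of at most $4k$ indices. The row and column deficits from $2$ have equal totals, so we can add one nonnegative integer matrix to both and make every line sum on $S\times S$ equal to $2$. By K\H onig's edge-coloring theorem, each result is a sum of two permutation matrices on $S$. Extending these by the identity gives
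\[
Z_+-Z_-=P_1+P_2-P_3-P_4,\qquad\norm{P_i-I}^2\le2\abs S\le8k .
\]
So $\abs{\ip{G,Z_+-Z_-}}\le4\rho\sqrt{8k}$, and averaging proves \eqref{eq:match}. Splitting by sign, the absolute values of $G'$ on the support of $M$ sum to at most $16\rho\sqrt k$.

Now let $x=\sum_{i\le r}c_iR_i$, where the $R_i$ are permutation matrices. Group the nonzero entries of $x$ by their scale and by the first $R_i$ that covers them. Each group is supported on a partial permutation, and by Lemma~\ref{lem:scales} there are at most $rm_r$ groups. As for sign vectors, $\ip{G',x}\le32\sqrt{rm_r}\,\rho\norm x$.

It remains to undo the centering. With $s=\sum_ic_i$, we have $x=\Pi x\Pi+s\ones\ones^\top/n$. Each row of $x$ has sum $s$ and at most $r$ nonzero entries, so $ns^2\le r\norm x^2$. Since $G\perp I$,
\[
\abs{\ip{G,\ones\ones^\top/n}}=\abs{\mathbb E\ip{G,P-I}}\le\rho\sqrt{2n}.
\]
Altogether $\Psi_r\le32\sqrt{rm_r}+\sqrt{2r}$. For comparison, the difference of the identity and a transposition shows that $\theta_2\le n^{-1/2}$.

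\subsubsection*{Orthogonal Matrices}

Write $\Skew(M)=(M-M^\top)/2$. We claim that for every anchor $Q$,
\begin{equation}\label{eq:skew}
\norm{\Skew(Q^\top G)}^2\le2\rho^2 .
\end{equation}
If the left side is nonzero, let $K$ be $\Skew(Q^\top G)$ scaled to unit norm. The matrix $R=K+(I+K^2)^{1/2}$ is orthogonal. It satisfies $1\le\norm{R-I}^2\le2$, since $1-\sqrt{1-s^2}\le s$ on $[0,1]$. Then
\[
2\norm{\Skew(Q^\top G)}=\ip{G,QR-Q}-\ip{G,QR^\top-Q}\le2\sqrt2\,\rho,
\]
which is \eqref{eq:skew}.

With one anchor, we may assume $Q=I$. The reflections $I-2P$, where $P$ projects onto a span of eigenvectors of $(G+G^\top)/2$, show that the eigenvalues of that matrix satisfy \eqref{eq:sets}. Together with \eqref{eq:skew}, this gives $\norm G^2\le(4+2\ln n)\rho^2$.

For the dimension-free bound, first let $n$ be even. Take the four anchors $Q=C\otimes I_{n/2}$, where $C$ is one of
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
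\]
These matrices form a basis of the $2\times2$ matrices, and checking on this basis shows that $\sum_CCM^\top C=2M$. Hence $\sum_QQG^\top Q=2G^\Gamma$, where $G^\Gamma$ is obtained by transposing each of the four blocks of $G$ in place. As $\norm{G^\Gamma}=\norm G$,
\[
\sum_Q\norm{\Skew(Q^\top G)}^2=\frac12\sum_Q\Big(\norm G^2-\ip{G,QG^\top Q}\Big)\ge\norm G^2 .
\]
By \eqref{eq:skew}, $\norm G^2\le8\rho^2$.

For odd $n\ge3$, take the eight anchors $Q\oplus(\pm1)$, with $Q$ as above in dimension $n-1$. Orthogonality to them forces $G=\left(\begin{smallmatrix}G_0&u\\v^\top&0\end{smallmatrix}\right)$. The average of the left side of \eqref{eq:skew} over the anchors is at least
\[
\tfrac14\norm{G_0}^2+\tfrac12\big(\norm u^2+\norm v^2\big)\ge\tfrac14\norm G^2,
\]
and the same bound follows. All secants used have normalized length at least $n^{-1/2}$.

\subsubsection*{Irreducible Orbits}

Let a compact group of orthogonal maps act irreducibly on $\R^N$, and let the atoms come from an orbit of dimension $d\ge1$. Let $P_a$ project onto the tangent space at $a$. Unit tangent vectors are limits of normalized secants, so $\norm{P_ag}\le\rho$ for every anchor $a$.

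For $a$ uniform on the orbit, $\mathbb EP_a$ is symmetric and commutes with the group, so it equals $(d/N)I$. The matrix Chernoff bound \cite{T12} says that a sum of independent $N\times N$ matrices between $0$ and $I$, with mean $\lambda I$, has an eigenvalue below $\lambda/2$ with probability at most $Ne^{-\lambda/8}$. So for any $k>8(N/d)\ln N$ there are $k$ anchors whose projections have average at least $\frac d{2N}I$. For these anchors, $\norm g^2\le(2N/d)\rho^2$.

\subsubsection*{Matroid Bases}

Let the matroid have rank $k\ge1$ and base polytope $\mathcal P$. We first show that if $p,p'\in\mathcal P$ agree outside a set $S$, then
\begin{equation}\label{eq:agree}
\abs{\ip{g,p-p'}}\le\rho\sqrt{\abs S}.
\end{equation}
Use the matroids $M_1,M_2$ from the proof of Corollary~\ref{cor:matroid}. Define a vector with entry $p_e$ at $(e,0)$ for $e\notin S$, entries $p_e$ at $(e,1)$ and $p'_e$ at $(e,2)$ for $e\in S$, and zeros elsewhere. It lies in the independence polytopes of both matroids. By Edmonds' theorem \cite{E70}, the intersection of these polytopes is the convex hull of the common independent sets. Our vector is therefore the mean of a random common independent set. The associated $B,B'$ have mean indicators $p,p'$. Both have mean size $k$, so both are always bases, and they agree outside $S$. Averaging $\abs{\ip{g,\ones_B-\ones_{B'}}}\le\rho\sqrt{\abs S}$ proves \eqref{eq:agree}.

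Let $x\in\Sigma_r$ lie in the column space of a matrix $Y$ whose $r'\le r$ columns are linearly independent indicators of bases. Consider the vectors $z$ in this space with $z_ex_e\ge0$ for all $e$ and $z_e=0$ whenever $x_e=0$. They form a pointed polyhedral cone. By Carath\'eodory's theorem, $x$ is a sum of at most $r$ vectors $z^{(j)}$ on its extreme rays. Their pairwise inner products are nonnegative, so
\[
\sum_j\big\|z^{(j)}\big\|\le\sqrt r\norm x .
\]
Each such vector $z$ vanishes on $r'-1$ linearly independent rows of $Y$. By Cramer's rule it is a multiple of $Yv$, for an integer vector $v\neq0$ with $\norm v_1\le r!$. There are two cases.
\begin{itemize}
\item If $\sum_iv_i=0$, then $Yv=\frac12\norm v_1(p-p')$ with $p,p'\in\mathcal P$. The support of the integer vector $Yv$ has size at most $\norm{Yv}^2$. So \eqref{eq:agree} gives $\abs{\ip{g,Yv}}\le\frac12r!\,\rho\norm{Yv}$.
\item If $\sum_iv_i\ne0$, then $\norm{Yv}^2\ge\norm{Yv}_1\ge k$. Comparison with the anchor gives $\abs{\ip{g,\ones_B}}\le\rho\sqrt{2k}$ for every base $B$. So $\abs{\ip{g,Yv}}\le\sqrt2\,r!\,\rho\norm{Yv}$.
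\end{itemize}
Summing over $j$ gives $\Psi_r^2\le2r(r!)^2$.

Exponential growth does occur. Take two copies $E_1,E_2$ of $\{0,\dots,2^m-2\}$. Let the bases be the sets of size $2^m-1$ with at most $2^{m-1}$ elements in each copy. For $0\le j<m$, let $B_j$ contain $y\in E_1$ when bit $j$ of $y+1$ is set, and $y\in E_2$ when bit $j$ of $y$ is set. Define $B_j'$ with the copies exchanged. These are bases, and
\[
x=\sum_{j<m}2^j\big(\ones_{B_j}-\ones_{B_j'}\big)=\ones_{E_1}-\ones_{E_2}.
\]
Let $g$ be $x$ plus the multiple of $\ones$ that makes it orthogonal to the anchor. Every base has $\ip{x,\ones_B}=\pm1$, so $\rho\le\sqrt2$. Since $\ip{g,x}=\norm x^2$, we get $\Psi_{2m}^2\ge2^m-1$.

\end{document}
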